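# On the Computation of Hilbert Bases in Time Polynomial in the Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that computes the minimal generators of $(\Lambda\cap\mathbb R^n_+,+)$, and the extreme rays of its cone, for every lattice $\Lambda\subseteq\mathbb Z^n$. It runs in time $\mu^2L^{O(1)}$, where $L$ is the binary input length and $\mu$ is the multiplicity, the normalized volume below the convex hull of the non-zero lattice points of the cone. The dimension is not fixed. For a cone of dimension $s$ with $N$ minimal generators, the time is at most $\binom{N-1}{s-1}^2L^{O(1)}\le 4^NL^{O(1)}$. Under the Exponential Time Hypothesis, the bounds $\mu^2$ and $4^N$ are optimal up to a constant factor in the exponent.

## 1 Introduction

Many questions in integer programming, invariant theory and toric geometry lead to the monoid of lattice points in a cone. The standard methods find its generators inside a larger set of candidates, whose size determines the running time. We bound this size by an invariant of the monoid itself.

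**Definition 1.1** *Let $\mathcal C$ be a pointed rational cone of dimension $s\ge1$ in the span of a lattice $\Lambda\subseteq\mathbb Z^n$, and let $M=\Lambda\cap\mathcal C$. The Hilbert basis $H$ is the minimal generating set of $M$, and $N:=|H|$. The sail is the union of the bounded facets of $P:=\operatorname{conv}(M\setminus\{0\})$. The multiplicity $\mu$ is the volume of $\mathcal C\setminus P$, normalized so that $0$ and a basis of $\Lambda\cap\operatorname{span}\mathcal C$ span a simplex of volume $1$.*

We study the problem solved by Hemmecke in [13].

**Problem 1.2** *Given generators of $\Lambda\subseteq\mathbb Z^n$, of total binary length $L$, find the Hilbert basis and the extreme rays for $\mathcal C=\operatorname{span}\Lambda\cap\mathbb R^n_+$.*

The project-and-lift algorithm of [13] comes with a proof of correctness and termination, but with no time bound. Its intermediate sets can be exponentially larger than $N+\mu+L$, see Section 7. The primal algorithm of Normaliz [4] triangulates $\mathcal C$ and lists, in each simplicial cone, as many candidates as the determinant of that cone. The sum of these determinants is at least $\mu$, and it can be exponentially larger. Bruns, Sieg and Söger [5] point out that the vertices of the sail, which they call the bottom, are the best points to triangulate with. They also report that computing the whole sail would in practice cancel the gain, and they find some of its points by integer programming or by approximation.

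Polynomial bounds are known when parameters are fixed. Henk and Weismantel [14] compute $H$ in polynomial time if both $s$ and $N$ are fixed. In fixed dimension, Barvinok and Woods [2] encode Hilbert bases by short rational functions. Whether given vectors form a Hilbert basis can be tested in polynomial time in fixed dimension [7] and in fixed codimension [9, 11]. Our main result needs no fixed parameter.

**Theorem 1.3** *Problem 1.2 can be solved deterministically in time $\mu^2L^{O(1)}$. The algorithm also finds $\mu$ and all facets of the sail. The same holds for $\Lambda=\mathbb Z^n$ and a pointed cone given by generators of binary length $L$.*

**Corollary 1.4** *The running time is at most*
$$\binom{N-1}{s-1}^2L^{O(1)}\ \le\ \min\{N^{2(s-1)},\,N^{2(N-s)},\,4^N\}\cdot L^{O(1)}.$$

The exponent of $L$ is an absolute constant. Thus the time is polynomial in the input and the output as soon as one of $s$ and $N-s$ is bounded. In general, $\mu$ cannot be replaced by $N$.

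**Theorem 1.5** *Consider Problem 1.2 for lattices $\Lambda=\ker_{\mathbb Z}(A)$, with $A$ written in unary.*

1. *Deciding whether a given set equals $H$ is coNP-complete. No algorithm computes $H$ in time $(N+L)^{O(1)}$, unless P = NP.*
2. *Under the Exponential Time Hypothesis there is an $\varepsilon>0$ such that no algorithm computes $H$ in time $2^{\varepsilon N}(N+L)^{O(1)}$ or in time $\mu^{\varepsilon}(N+L)^{O(1)}$.*

The coNP-completeness in the first part was announced in the conference version of [10], as the answer to a question from [14]. The abstract of the journal version omits this claim. We give our own reduction, which has the linear size needed for the second part. Pap [17] proved coNP-completeness when only the vectors are given, without inequalities for their cone.

Our algorithm walks along the sail by gift wrapping [6]. Each step of the walk is an integer program in $s$ variables. The new point is that this program can be confined to polytopes of volume less than $3\mu$ that contain a known lattice simplex of codimension one. In Section 2 we show that project-and-lift is efficient on such polytopes. Section 3 describes one step of the walk, and Section 4 proves Theorem 1.3 and Corollary 1.4. In Section 5 we prove Theorem 1.5. Sections 6 and 7 contain applications and examples.

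We use freely that linear programs and Hermite normal forms can be computed in polynomial time [20].

## 2 Computation of Lattice Points in a Polytope

**Definition 2.1** *For $Q\subseteq\mathbb R^j$ let $\operatorname{Vol}(Q)$ be $j!$ times the Lebesgue measure $\operatorname{vol}(Q)$. Let $\pi_j$ be the projection onto the first $j$ coordinates.*

We need two classical inequalities, due to Blichfeldt [3] and to Rogers and Shephard [19].

**Lemma 2.2**

1. *If a finite set $Y\subseteq\mathbb Z^j$ affinely spans $\mathbb R^j$, then $\operatorname{Vol}(\operatorname{conv}Y)\ge|Y|-j$.*
2. *Let $K\subseteq\mathbb R^s$ be a polytope containing $0$, let $1\le j<s$, and regard $D=K\cap\ker\pi_j$ as a subset of $\mathbb R^{s-j}$. Then $\operatorname{Vol}(K)\ge\operatorname{Vol}(\pi_jK)\operatorname{Vol}(D)$.*

**Proof.** Triangulate $Y$ by starting with $j+1$ affinely independent points and inserting the others one by one. A point outside the current hull is joined to the visible boundary, and any other point is inserted by stellar subdivision. Each insertion increases the number of simplices, and each lattice simplex has $\operatorname{Vol}\ge1$. This proves the first claim.

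For $y\in\pi_jK$ let $g(y)$ be the least $t\ge0$ with $y\in t\,\pi_jK$. By convexity, the fiber of $K$ over $y$ contains a translate of $(1-g(y))D$. Since $\{g\le t\}=t\,\pi_jK$ for $0\le t\le1$, we get
$$\operatorname{vol}(K)\ge\operatorname{vol}(D)\operatorname{vol}(\pi_jK)\int_0^1(1-t)^{s-j}jt^{j-1}\,dt=\binom sj^{-1}\operatorname{vol}(D)\operatorname{vol}(\pi_jK).\qquad\square$$

Listing lattice points by lifting them from projections is a standard method, see for example [1]. We choose the coordinates so that no projection has many lattice points. The polytope may be given by linear inequalities with auxiliary variables.

**Algorithm 2.3** *(Lattice Points above a Simplex)*

<u>Input:</u> a rational polytope $K\subseteq\mathbb R^s$ with $0\in K$, linearly independent $b_2,\dots,b_s\in K\cap\mathbb Z^s$, and a primitive integral linear form $\ell$ that vanishes on all $b_j$

<u>Output:</u> $\{x\in K\cap\mathbb Z^s:\ell(x)\ge1\}$

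1. Using the Hermite normal form, change coordinates unimodularly so that $\ell(x)=x_1$ and the first non-zero entry of $b_j$ is in position $j$.
2. Let $Y_1$ be the set of positive integers in the interval $\pi_1K$.
3. For $j=2,\dots,s$ and each $y\in Y_{j-1}$, minimize and maximize $x_j$ over $\{x\in K:\pi_{j-1}x=y\}$. Put $(y,y')$ into $Y_j$ for every integer $y'$ in this range.
4. Return $Y_s$, in the original coordinates.

**Lemma 2.4** *Algorithm 2.3 is correct, and $|Y_j|\le\operatorname{Vol}(K)$ for all $j$. Its running time is $1+\operatorname{Vol}(K)$ times a polynomial in the length of its input.*

**Proof.** By induction, $Y_j=\{y\in\pi_jK\cap\mathbb Z^j:y_1\ge1\}$. This gives correctness.

Suppose $Y_j\neq\emptyset$. The $j$ points $0,\pi_jb_2,\dots,\pi_jb_j$ lie in $\pi_jK$ and affinely span the hyperplane $y_1=0$. Together with $Y_j$ they form a set of $|Y_j|+j$ lattice points that affinely spans $\mathbb R^j$. Hence $|Y_j|\le\operatorname{Vol}(\pi_jK)$ by Lemma 2.2(1). If $j<s$, the section $K\cap\ker\pi_j$ contains the $(s-j)$-dimensional lattice simplex with vertices $0,b_{j+1},\dots,b_s$. So Lemma 2.2(2) gives $\operatorname{Vol}(\pi_jK)\le\operatorname{Vol}(K)$.

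The algorithm therefore solves at most $2+2s\operatorname{Vol}(K)$ linear programs. They have polynomial size, because the entries of each $y$ are bounded by those of the vertices of $K$. $\square$

## 3 Computation of a Facet of the Sail

In Problem 1.2, linear programming finds the coordinates that vanish on all of $\mathcal C$. For both kinds of input in Theorem 1.3 we can therefore compute $\operatorname{span}\mathcal C$ and a basis of $\Lambda\cap\operatorname{span}\mathcal C$ in polynomial time. In this section and the next we assume accordingly that $\Lambda=\mathbb Z^s$ and that $\mathcal C\subseteq\mathbb R^s$ is full-dimensional, given by inequalities or by generators. The case $s=1$ is trivial, so let $s\ge2$.

**Definition 3.1** *A linear form $c$ is valid if $c\ge1$ on $M\setminus\{0\}$, or equivalently on $H$. For valid $c$ put*
$$K_c=\{x\in\mathcal C:c(x)\le1\},\qquad X_c=\{x\in M:c(x)=1\},\qquad v_c=\operatorname{Vol}(\operatorname{conv}(\{0\}\cup X_c)).$$
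*We call $c$ a sail form if $X_c$ spans $\mathbb R^s$.*

*A ridge is a pair $(R,\ell)$, where $R$ consists of $s-1$ linearly independent points of $X_c$ for some valid $c$, and $\ell$ is a primitive integral form that vanishes on $R$ and is positive somewhere on $\mathcal C$.*

**Lemma 3.2**

1. *If $c$ is valid, then $X_c\subseteq H$ and $K_c$ is a polytope with $\operatorname{Vol}(K_c)\le\mu$.*
2. *As $c$ runs through the sail forms, the polytopes $\operatorname{conv}X_c$ are the facets of the sail, and the cones $\operatorname{cone}(X_c)$ are the maximal cones of a polyhedral subdivision of $\mathcal C$. Two sail forms agree where their cones meet, and $\mu=\sum_cv_c$.*
3. *The binary lengths of $\mu$ and of each element of $H$ are $L^{O(1)}$.*

**Proof.** A valid form is at least $2$ on a sum of two non-zero elements of $M$, so $X_c\subseteq H$. It is positive on $\mathcal C\setminus\{0\}$, so $K_c$ is bounded. The points of $\mathcal C$ with $c<1$ lie outside $P$, which gives the volume bound.

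We have $P=\operatorname{conv}H+\mathcal C$. In a facet inequality $w\ge\beta$ of $P$, the form $w$ is therefore non-negative on $\mathcal C$, and $\beta\ge0$. If $\beta=0$, the inequality holds on all of $\mathcal C$ and the facet is unbounded. Otherwise $c=w/\beta$ is a sail form and the facet is $\operatorname{conv}X_c$. Conversely, every sail form defines such a facet.

Thus $P=\{x\in\mathcal C:\delta(x)\ge1\}$, where $\delta$ is the minimum of the sail forms. It follows that $\operatorname{cone}(X_c)=\{x\in\mathcal C:c(x)=\delta(x)\}$. These cones are the domains of linearity of $\delta$, and the part of $\operatorname{cone}(X_c)$ where $\delta\le1$ is $\operatorname{conv}(\{0\}\cup X_c)$. This proves the second claim.

By Carathéodory's theorem, each element of $H$ is a combination of at most $s$ primitive generators of extreme rays with coefficients in $[0,1]$. These generators have polynomial length. Since $\mathcal C\setminus P\subseteq\operatorname{conv}(\{0\}\cup H)$, the integer $\mu$ has polynomial length too. $\square$

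The next algorithm turns a hyperplane about a ridge until it meets a new lattice point. It needs neither $\mu$ nor a valid form as input.

**Algorithm 3.3** *(Pivot)*

<u>Input:</u> a ridge $(R,\ell)$

<u>Output:</u> a sail form $c^*$ and a point $h$ with $R\cup\{h\}\subseteq X_{c^*}$ and $\ell(h)\ge1$

1. Find a linear form $c'$ that equals $1$ on $R$. Put $\alpha:=\min\{c'(x):x\in\mathcal C,\ \ell(x)=1\}$ and $c:=c'-\alpha\ell$.
2. For $t=1,\ (1+\frac1s)^{-1},\ (1+\frac1s)^{-2},\dots$, apply Algorithm 2.3 to $R$, $\ell$ and
$$K(t):=\{x\in\mathcal C:\ell(x)\ge0,\ c(x)+t\ell(x)\le1\},$$
until it returns a non-empty set $Y$.
3. Choose $h\in Y$ maximizing $(1-c(h))/\ell(h)$, and let $\bar t$ be the maximum. Return $c^*:=c+\bar t\ell$ and $h$.

**Lemma 3.4** *For every ridge $(R,\ell)$, exactly one valid form equals $1$ both on $R$ and at some point of $M$ with $\ell\ge1$. It is a sail form. Algorithm 3.3 returns this form and such a point in time $\mu L^{O(1)}$.*

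**Proof.** Any two forms that equal $1$ on $R$ differ by a multiple of $\ell$, and one such form is valid. Hence $\alpha$ is finite, and $c\ge0$ on $\mathcal C\cap\ker\ell$. By the choice of $\alpha$,
$$c\ge0\ \text{ on }\ \mathcal C\cap\{\ell\ge0\},\tag{1}$$
and there is an $x_0\in\mathcal C$ with $\ell(x_0)=1$ and $c(x_0)=0$.

The numbers $t$ for which $c+t\ell$ is valid form a non-empty closed interval. Some element of $H$ has $\ell\ge1$, so this interval has the least element
$$t^*=\max\{(1-c(h))/\ell(h):h\in H,\ \ell(h)\ge1\}.$$
Let $h^*$ attain the maximum. Then $c^*=c+t^*\ell$ equals $1$ on $R\cup\{h^*\}$, so it is a sail form. If $t>t^*$, then $c+t\ell>1$ at every point of $M$ with $\ell\ge1$. This proves uniqueness.

Next we show that
$$1/\mu\le t^*\le1.\tag{2}$$
The upper bound follows from (1). For the lower bound, note that $t^*=c^*(x_0)>0$ and that $K_{c^*}$ contains $0$, $R$ and $x_0/t^*$. The form $\det(R,\cdot)$ is a non-zero integer multiple of $\ell$. So these points span a simplex with $\operatorname{Vol}\ge1/t^*$, and Lemma 3.2(1) gives (2).

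For $t>t^*$ we have $K(t)\subseteq K(t^*)\subseteq K_{c^*}$, and $K(t)$ contains no lattice point with $\ell\ge1$. For $0<t\le t^*$ we have $h^*\in K(t)$, and (1) gives
$$K(t)\subseteq\frac{t^*}{t}K(t^*).$$
Thus every $K(t)$ is a polytope containing $0$ and $R$, and Step 2 stops at the first $t\le t^*$. By (2) this takes at most $2+s\log_2\mu$ rounds, and the last $t$ satisfies $t^*/t\le1+1/s$. In every round, therefore,
$$\operatorname{Vol}(K(t))\le(1+1/s)^s\operatorname{Vol}(K_{c^*})<3\mu.$$
All data have polynomial length by Lemma 3.2, so Lemma 2.4 gives the time bound.

Finally, validity of $c^*$ gives $\bar t\le t^*$, and $h^*\in Y$ gives $\bar t\ge t^*$. $\square$

We find a first facet by raising the dimension one step at a time. Each face of $\mathcal C$ is equipped with the lattice of integer points in its span.

**Lemma 3.5** *Every non-zero face of $\mathcal C$ has multiplicity at most $\mu$. A sail form $c$ of $\mathcal C$ and $s$ linearly independent points of $X_c$ can be found in time $\mu L^{O(1)}$.*

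**Proof.** Let $F=\mathcal C\cap\ker\ell$ be a facet, with $\ell$ primitive and non-negative on $\mathcal C$. Let $\bar c$ be a sail form of $F$, and let $R\subseteq X_{\bar c}$ be a basis of $\ker\ell$. Extend $\bar c$ to $\mathbb R^s$ and add a large multiple of $\ell$. The result is at least $1$ on the finite set $H$, so $(R,\ell)$ is a ridge of $\mathcal C$.

The form $c^*$ of Lemma 3.4 restricts to $\bar c$, so different forms $\bar c$ give different forms $c^*$. Moreover, $\operatorname{conv}(\{0\}\cup X_{c^*})$ contains a pyramid of lattice height at least $1$ over $\operatorname{conv}(\{0\}\cup X_{\bar c})$. Hence $v_{\bar c}\le v_{c^*}$. Summing over $\bar c$ proves the first claim for facets, and induction proves it for all faces.

Now compute faces $F_1\subset\dots\subset F_s=\mathcal C$ with $\dim F_j=j$, from the top down. This takes polynomial time. For a cone given by inequalities, an irredundant inequality defines a facet. For a cone generated by vectors $p_i$, a vertex of $\{w:w(p_i)\ge0\text{ for all }i,\ \sum_iw(p_i)=1\}$ defines one, where $w$ is a form on their span. Each face is described by a subset of the input, so its description and a basis of its lattice have polynomial length.

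Start with the primitive generator of $F_1$. For $j=2,\dots,s$, the $j-1$ points found so far, together with the facet form of $F_{j-1}$, are a ridge of $F_j$ by the first paragraph. Algorithm 3.3, applied in $F_j$, supplies a sail form and a $j$-th point in time $\mu L^{O(1)}$. $\square$

## 4 Computation of Minimal Generators and Extreme Rays

For a set $T$ of $s$ linearly independent lattice points let
$$\operatorname{Par}(T)=\mathbb Z^s\cap\Big\{\sum_{b\in T}\lambda_bb:0\le\lambda_b<1\Big\}.$$
This set has $|\det T|$ elements, and $T\cup\operatorname{Par}(T)$ generates $\mathbb Z^s\cap\operatorname{cone}(T)$.

**Algorithm 4.1** *(Algorithm to Compute $H$)*

<u>Input:</u> the cone $\mathcal C$

<u>Output:</u> its Hilbert basis $H$

1. Put $G:=\emptyset$. Start a queue with the sail form and the $s$ points from Lemma 3.5.
2. While the queue is not empty, remove a pair $(c,T_0)$ and do the following.
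   - (a) Compute $X_c$ and a triangulation $\mathcal T_c$ of $\operatorname{cone}(X_c)$ with generators in $X_c$.
   - (b) For each $T\in\mathcal T_c$, add the non-zero elements of $T\cup\operatorname{Par}(T)$ to $G$.
   - (c) For each $T\in\mathcal T_c$ and $b\in T$, let $R=T\setminus\{b\}$, and let $\ell$ be the primitive form that vanishes on $R$ and has $\ell(b)<0$. If $\ell$ is positive somewhere on $\mathcal C$, apply Algorithm 3.3 to $(R,\ell)$. If the resulting $c^*$ has not occurred before, append $(c^*,R\cup\{h\})$ to the queue.
3. Return those $g\in G$ for which no $g'\in G\setminus\{g\}$ satisfies $g-g'\in\mathcal C$.

**Proof of Theorem 1.3.** We first show that every sail form enters the queue. Suppose that $c$ does, and that the cones of $c$ and of another sail form $c'$ share a facet. This facet contains $R=T\setminus\{b\}$ for some $T\in\mathcal T_c$ and $b\in T$. By Lemma 3.2(2), $c'=1$ on $R$. The two cones lie on opposite sides of $\ker\ell$, so $X_{c'}$ contains a point with $\ell\ge1$. By the uniqueness in Lemma 3.4, the pivot on $(R,\ell)$ returns $c'$.

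The maximal cones in a subdivision of a convex cone are connected through common facets, so all sail forms are found. The simplicial cones of Step 2 then cover $\mathcal C$, and $G$ generates $M$. Hence $H\subseteq G\subseteq M\setminus\{0\}$, and Step 3 returns $H$.

For the running time, Lemma 3.2(2) gives
$$\sum_c\sum_{T\in\mathcal T_c}|\det T|=\sum_cv_c=\mu.\tag{3}$$
This computes $\mu$. It also shows that there are at most $\mu$ sail forms and at most $\mu$ simplicial cones in total.

In Step 2(a), $X_c$ is the set of non-zero lattice points of $K_c$. Apply Algorithm 2.3 to $K_c$ and each $(s-1)$-element subset of $T_0$, with both signs of $\ell$. Every non-zero point lies off one of these $s$ hyperplanes, so the $2s$ calls find all of $X_c$. They take time $\mu L^{O(1)}$ by Lemmas 2.4 and 3.2(1).

For $\mathcal T_c$ we use a placing triangulation. Start with $T_0$ and go through the other points of $X_c$. A point outside the current cone is joined to the boundary cones visible from it, and any other point is skipped. There are at most $v_c+s$ points by Lemma 2.2(1), and at most $sv_c$ boundary cones at any time. So this takes time $v_c^2L^{O(1)}$, and $\sum_cv_c^2\le\mu^2$.

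In Step 2(b), the Hermite normal form of $T$ gives representatives of $\mathbb Z^s/\mathbb ZT$, which we reduce into $\operatorname{Par}(T)$. By (3) the total time is $\mu L^{O(1)}$, and $|G|\le(s+1)\mu$. Step 2(c) makes at most $s\mu$ pivots in total, each in time $\mu L^{O(1)}$. Step 3 makes at most $|G|^2$ tests of membership in $\mathcal C$. Altogether the time is $\mu^2L^{O(1)}$.

It remains to find the extreme rays. If $\mathcal C$ is given by inequalities, they are spanned by the elements of $H$ at which the tight inequalities have rank $s-1$. If it is given by generators, we delete redundant generators by linear programming. $\square$

**Proof of Corollary 1.4.** The local ring of $\mathbb C[M]$ at its maximal monomial ideal has dimension $s$ and embedding dimension $N$. Its Hilbert–Samuel multiplicity is $\mu$ [12, Chapter 5, Theorem 3.14]. It is a rational singularity, because it is a local ring of a normal toric variety [8, Theorem 11.4.2]. Huneke and Watanabe [15, Theorem 3.1] proved that a rational singularity of dimension $d$ and embedding dimension $v$ has multiplicity at most $\binom{v-1}{d-1}$. Therefore
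$$\mu\le\binom{N-1}{s-1}=\binom{N-1}{N-s}\le2^N,\tag{4}$$
and Theorem 1.3 gives the claim. $\square$

## 5 Limits to Further Improvement

We encode a covering problem in a lattice. Let $E\in\{0,1\}^{m\times r}$, with $m\ge1$, have at most four ones in each column. Let $1\le k\le r$ and $q:=k+2$. Write $\mathbf 1$ for the all-ones vector and $|\lambda|$ for $\sum_v\lambda_v$. A *cover* is a vector $\lambda\in\mathbb Z^r_+$ with $E\lambda\ge\mathbf 1$.

For $z=(\lambda,a,\gamma)\in\mathbb R^r\times\mathbb R^m\times\mathbb R$ define $\varphi(z)=(\lambda,y,f,g)$ by
$$y_{ij}=a_i-a_j+(E\lambda)_j,\qquad f_j=\gamma-qa_j+q(E\lambda)_j,\qquad g_i=qa_i-\gamma+|\lambda|\qquad(1\le i,j\le m).$$
Let $\Lambda=\varphi(\mathbb Z^{r+m+1})\subseteq\mathbb Z^n$, where $n=r+m^2+2m$, and let $M=\Lambda\cap\mathbb R^n_+$.

The kernel of $\varphi$ is spanned by $u=(0,\mathbf 1,q)$. Modulo $u$ we may take $a_1=0$, and then $a_i=y_{i1}-(E\lambda)_1$ and $\gamma=|\lambda|-g_1$. Hence $\lambda,y_{21},\dots,y_{m1},g_1$ are free integer coordinates on $\Lambda$. The other coordinates are integral linear forms in these, with coefficients of size $O(q)$. These relations give a matrix $A$ of polynomial unary length with $\Lambda=\ker_{\mathbb Z}(A)$.

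Finally, put
$$S=\{\varphi(e_v,a,\gamma):1\le v\le r,\ a\in\{0,1\}^m,\ a\le Ee_v,\ \gamma\in\{0,1\}\}.$$
Then $|S|\le32r$. The next proof compares real and integral shifts along a kernel, as in Sebő's criterion for normality (see [9, Proposition 3]).

**Lemma 5.1** *We have $S\subseteq H$. Equality holds if and only if there is no cover with $|\lambda|\le k$.*

**Proof.** Consider the cone
$$D=\{(\lambda,a,\gamma):\lambda\ge0,\ 0\le a\le E\lambda,\ 0\le\gamma\le|\lambda|\}.$$
Its integer points are generated by the vectors $(e_v,a,\gamma)$ in the definition of $S$. To decompose an integer point, take $\lambda_v$ copies of each column $v$. For each $i$, give a unit in position $i$ to $a_i$ of the $(E\lambda)_i$ copies that have a one in row $i$. Give a unit in the last position to $\gamma$ of all the copies.

Let $z=(\lambda,a,\gamma)$ be integral with $\lambda\ge0$. Then $z+\tau u\in D$ if and only if $\tau\in I\cap J$, where
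$$I=\bigcap_{i=1}^m\big[-a_i,\ (E\lambda)_i-a_i\big],\qquad J=\Big[-\frac\gamma q,\ \frac{|\lambda|-\gamma}q\Big].$$
These $m+1$ intervals have a common point exactly when no left endpoint exceeds a right endpoint, that is, when $y,f,g\ge0$. Therefore:

- $\varphi(z)\in M$ if and only if $I\cap J\ne\emptyset$;
- $\varphi(z)$ is a sum of elements of $S$ if and only if $I\cap J$ contains an integer.

In particular $S\subseteq M$, and $0$ is the only element of $M$ with $|\lambda|=0$. The elements of $S$ have $|\lambda|=1$, so they belong to $H$.

Suppose that $I\cap J$ is non-empty and contains no integer. The endpoints of $I$ are integers, so $J$ lies in the interior of $I$ and contains no integer. Hence $I$ has length at least $1$, which gives $E\lambda\ge\mathbf 1$. The endpoints of $J$ are multiples of $1/q$ strictly between two consecutive integers. So its length $|\lambda|/q$ is at most $(q-2)/q$, and $\lambda$ is a cover with $|\lambda|\le k$.

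Conversely, for such a cover take $a=0$ and $\gamma=-1$. Then $[0,1]\subseteq I$ and $\emptyset\neq J\subseteq(0,1)$. So $\varphi(z)$ lies in $M$ and is not generated by $S$. $\square$

**Proof of Theorem 1.5.** Take a CNF formula with $p$ clauses of at most three literals each. Replace the occurrences of each variable by separate copies, linked by a cycle of implications. The new formula has $\nu\le3p$ variables, each in at most three clauses, and it is satisfiable exactly when the old one is.

Let $E$ have a row for each variable and each clause, and a column for each literal. The column of a literal has ones in the row of its variable and in the rows of the clauses that contain it. Put $k=\nu$. A cover with $|\lambda|\le\nu$ must choose exactly one literal per variable, so these covers are the satisfying assignments. By Lemma 5.1, the formula is unsatisfiable if and only if $H=S$. This proves coNP-hardness.

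For membership in coNP, note that a finite set differs from $H$ exactly in one of three cases: it is not contained in $M\setminus\{0\}$; two of its elements are comparable componentwise; or some non-zero element of $M$ lies above none of its elements. In the last case the witness can be taken from $H$, so it has polynomial length.

Now suppose that an algorithm computes $H$ within one of the stated bounds. For unsatisfiable formulas we have $N=|S|\le64\nu\le192p$ and $L=p^{O(1)}$, and $\mu\le2^{192p}$ by (4). Run the algorithm for the time that its bound allows for these values. The formula is unsatisfiable if and only if the algorithm has stopped and returned $S$.

A bound $(N+L)^{O(1)}$ thus gives P = NP. Either bound in the second part decides satisfiability in time $2^{192\varepsilon p}p^{O(1)}$. By the sparsification lemma [16], the Exponential Time Hypothesis excludes time $O(2^{\eta p})$ for some $\eta>0$. Any $\varepsilon<\eta/192$ proves the claim. $\square$

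## 6 Applications

### 6.1 Testing Generating Sets

**Problem.** A set $S$ of $t$ integer vectors spans a pointed cone $\mathcal C$ of dimension $s$. Decide whether $S$ generates $\mathbb Z^n\cap\mathcal C$.

**Solution.** If it does, then $H\subseteq S$ and $N\le t$. Run Algorithm 4.1 for the time that Corollary 1.4 allows for $N=t$, and accept if and only if it stops with $H\subseteq S$. This takes time $\binom{t-1}{s-1}^2L^{O(1)}$, and the facets of $\mathcal C$ are never listed. For pointed cones, this one bound contains both the fixed-dimension test of [7] and the fixed-codimension test of [9, 11].

### 6.2 The Integer Decomposition Property

**Problem.** Given the vertices of a lattice polytope $Q\subseteq\mathbb R^n$ of normalized volume $V$, decide whether every lattice point of $jQ$ is a sum of $j$ lattice points of $Q$, for all $j\ge1$. Recent complexity results on this question can be found in [18].

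**Solution.** The sail of the cone over $Q\times\{1\}$ is $Q\times\{1\}$, so $\mu=V$. Compute $H$ in time $V^2L^{O(1)}$ and check that all its elements have last coordinate $1$. In this case the sail is known in advance, and a bound polynomial in $V$ also follows from the primal method [4].

Section 5 shows that a positive power of $V$ is necessary under the Exponential Time Hypothesis, even if inequalities for $Q$ and all its lattice points are supplied. Take $Q=\operatorname{conv}S$ with respect to $\Lambda$, for a formula with $\nu\ge2$. It is the slice $|\lambda|=1$ of $\varphi(D)=\operatorname{span}\Lambda\cap\mathbb R^n_+$. Every cover has $|\lambda|\ge\nu$, so the proof of Lemma 5.1 shows that $S$ is the set of lattice points of $Q$. Thus $Q$ has the property exactly when the formula is unsatisfiable, and in that case $V\le2^{192p}$. The time-limit argument of Section 5 applies unchanged.

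## 7 Two Examples

We have not implemented Algorithm 4.1 and make no claim about its speed in practice. Two families show how it compares with the earlier methods.

Let $\Lambda=\mathbb Z\mathbf 1+q\mathbb Z^n$, with $n\ge2$ and $q=2^n$. Then $H=\{\mathbf 1,qe_1,\dots,qe_n\}$, and $\mu\le n$ by (4). So Algorithm 4.1 runs in time polynomial in $n$. The only triangulation by extreme rays has determinant $2^n$. For every order of the variables, the first lifting step of [13] computes the minimal generators of
$$\{(x_1,x_2)\in\mathbb Z^2:x_1\ge0\ge x_2,\ x_1\equiv x_2\bmod q\}.$$
These are the $2^n+1$ vectors $(a,a-q)$ with $0\le a\le q$.

Now let $\Lambda$ consist of the vectors with even coordinate sum. Here $N=\binom{n+1}2$ and $\mu=2^{n-1}$, and the sets of minimal generators computed in [13] have only $O(n^2)$ elements. So completion can be faster on particular inputs. Running both algorithms in alternation keeps this advantage, up to a constant factor, together with the guarantee of Theorem 1.3.
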